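# Monotonicity of the structured nonnegative matrix factorization updates by convexity in the reciprocals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanluyten, Willems and De Moor gave multiplicative update formulas for approximating a square nonnegative matrix $P$ by a product $VAV^\top$ with nonnegative factors. Their main theorem says that, from a normalized starting point with finite Kullback–Leibler divergence, neither update increases the divergence. We give a short, self-contained proof. The logarithmic part of the cost function is concave in the reciprocals of the elements of $A$ and $V$. In these coordinates, the first-order change under an update with positive result is exactly zero, because the update retains the normalization. One tangent inequality therefore settles both updates. The argument extends to zero elements, and shows that the decrease is strict whenever the point moves.

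*Keywords:* Nonnegative matrix factorization; Kullback–Leibler divergence; Multiplicative updates; Log-convexity; Baum–Eagon inequality

## 1. Introduction

Approximate nonnegative factorizations $M\simeq VH$ are often computed with the multiplicative updates of Lee and Seung [7]. Vanluyten, Willems and De Moor [8] found corresponding updates for the structured factorization $P\simeq VAV^\top$, and applied them to hidden Markov realization and to clustering. Their main result [8, Theorem 3] is that these updates, started at a normalized point, do not increase the Kullback–Leibler divergence. The proof constructs and minimizes one auxiliary function for $A$ and another for $V$. Since $V$ occurs twice in the product, the second function involves an extra matrix, which is chosen at the end of the calculation. Shorter proofs follow from the general theory of such updates [2,3,4]. The shortest that we know is the argument of Doyle and Reeds [4], which combines a tangent inequality in logarithmic coordinates with Gibbs' inequality.

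In this paper, we prove the theorem with a tangent inequality alone, by taking the *reciprocals* of the matrix elements as coordinates. Besides normalization, we assume only that the divergence is finite, without which the updates are undefined. The two updates are treated together. Nothing is minimized, no hidden variables are introduced, and no entropy term has to be estimated.

The ingredients have precedents. The closest is Yu's monotonicity theorem for optimal experimental design [9] (see also [10]). Yu assumes concavity in the inverse of a moment matrix that depends linearly on the variables, and observes that the update with exponent one leaves his auxiliary bound unchanged. Updates along a level set of a bound are also studied by Févotte and Idier [5]. Ratios of old to new variables cancel in a similar way in the proof of Baum and Eagon [2]. Our lemma rests on the classical fact that sums of log-convex functions are log-convex, for which we use the quadratic form argument of Artin [1]. Our contribution is to reduce the theorem of [8] to this fact and a one-line identity.

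Section 2 recalls the earlier arguments. Section 3 contains the new proof and identifies the points at which the decrease stops. Section 4 treats the factorization $P\simeq WW^\top$, and Section 5 recovers the Baum–Eagon inequality.

We write $\mathbb R_+$ for the nonnegative reals, $e$ for a column of ones, and $\partial_r$ for $\partial/\partial x_r$. A superscript $+$ marks an updated value. The divergence between nonnegative matrices of equal size is

$$D(X\|Y)=\sum_{kl}\Big(X_{kl}\log\frac{X_{kl}}{Y_{kl}}-X_{kl}+Y_{kl}\Big),$$

where $0\log(0/y)=0$ for $y\geqslant0$, and $x\log(x/0)=\infty$ for $x>0$.

## 2. Classical proofs of monotonicity

This section serves only for comparison, and our proofs use none of it. The prototype of the result is the following.

**Theorem 1** [2]. *Let $Z$ be a homogeneous polynomial with nonnegative coefficients whose variables are partitioned into blocks. Let $x\geqslant0$ have sum $1$ on every block $B$, and suppose that every $c_B=\sum_{r\in B}x_r\partial_rZ(x)$ is positive. Put $x_r^+=x_r\partial_rZ(x)/c_B$ for $r\in B$. Then $Z(x^+)>Z(x)$ unless $x^+=x$.*

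Baum and Eagon prove this with Hölder's inequality followed by the inequality of the arithmetic and geometric means. Later proofs have two other steps. The first is the bound

$$\log\frac{Z(x^+)}{Z(x)}\geqslant\sum_B\frac{c_B}{Z(x)}\sum_{r\in B}x_r^+\log\frac{x_r^+}{x_r}. \tag{1}$$

The EM method [3] obtains it by introducing hidden variables and applying Jensen's inequality. Finesso and Spreij [6] develop an exact version for $M\simeq VH$ by lifting the problem to three-index arrays. Doyle and Reeds [4] obtain (1) directly from the convexity of $\log Z$ in the variables $\log x_r$. The second step is Gibbs' inequality, by which each inner sum in (1) is nonnegative.

This two-step argument also works for products of positive real powers of polynomials with nonnegative coefficients, and so applies to the structured problem. In reciprocal coordinates, the inner sum is replaced by $\sum_{r\in B}(x_r^+-x_r)$, and the second step disappears.

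## 3. Structured nonnegative matrix factorization

**Problem 1** [8]. For given $P\in\mathbb R_+^{p\times p}$ and $a$, minimize $F(A,V)=D(P\|VAV^\top)$ over $A\in\mathbb R_+^{a\times a}$ and $V\in\mathbb R_+^{p\times a}$.

The cost is finite exactly when $(VAV^\top)_{kl}>0$ wherever $P_{kl}>0$. In that case

$$F=\text{const}+e^\top VAV^\top e-L,\qquad L=\sum_{k,l:\,P_{kl}>0}P_{kl}\log(VAV^\top)_{kl}. \tag{2}$$

Put $R_{kl}=P_{kl}/(VAV^\top)_{kl}$ if $P_{kl}>0$, and $R_{kl}=0$ otherwise. Then

$$\frac{\partial L}{\partial A_{ij}}=(V^\top RV)_{ij},\qquad \frac{\partial L}{\partial V_{ki}}=(RVA^\top+R^\top VA)_{ki}, \tag{3}$$

so the update formulas (9) and (10) of [8] read

$$A_{ij}^+=A_{ij}\frac{\partial L}{\partial A_{ij}}, \tag{4}$$

$$V_{ki}^+=\frac{V_{ki}}{c_i}\frac{\partial L}{\partial V_{ki}},\qquad\text{where } c_i=\sum_kV_{ki}\frac{\partial L}{\partial V_{ki}}. \tag{5}$$

If $c_i=0$, formula (5) is undefined, and we leave column $i$ unchanged. As in [8], a nonnegative pair $(A,V)$ is *normalized* if $e^\top V=e^\top$ and $e^\top Ae=e^\top Pe$.

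**Lemma 1.** *Let $L=\sum_m w_m\log q_m$ be a finite sum, where $w_m>0$ and the $q_m$ are nonzero polynomials in $x_1,\dots,x_n$ with nonnegative coefficients. Suppose that every variable occurs in some $q_m$. Then $L$ is a strictly convex function of $u=(1/x_1,\dots,1/x_n)$ on the positive orthant.*

**Proof.** Let primes denote derivatives along a line $u+t\delta$ with $\delta\neq0$. For a positive function $g$,

$$(\log g)''=\frac{\det M(g)}{g^2},\qquad M(g)=\begin{bmatrix}g&g'\\ g'&g''\end{bmatrix}.$$

A monomial $g=\gamma\prod_ru_r^{-n_r}$ with $\gamma>0$ has $(\log g)''=\sum_rn_r\delta_r^2/u_r^2$. Hence $M(g)$ is positive semidefinite, and it is positive definite if $g$ contains a variable with $\delta_r\ne0$. Since $M$ is additive, every $M(q_m)$ is positive semidefinite and at least one is positive definite. Thus $L''>0$. □

We can now prove [8, Theorem 3], together with its case of equality.

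**Theorem 2.** *Let $(A,V)$ be normalized, with finite divergence. Replacing $A$ by $A^+$, or $V$ by $V^+$, or both at once, gives a normalized point whose divergence is not larger. It is strictly smaller unless the point is unchanged. In particular, the divergence is nonincreasing along any sequence of these updates.*

**Proof.** Collect the elements being updated in a vector $x$. Regard all other elements, including columns with $c_i=0$, as constants. Divide $x$ into blocks $B$: the matrix $A$ is one block, with $c_B=1$, and column $i$ of $V$ is a block, with $c_B=c_i$. Then

$$x_r\,\partial_rL(x)=c_B\,x_r^+\quad(r\in B),\qquad\qquad\sum_{r\in B}x_r^+=\sum_{r\in B}x_r. \tag{6}$$

The first relation restates (4) and (5). The second holds for a column of $V$ by the definition of $c_i$, and for $A$ because $\sum_{ij}A_{ij}^+=\sum_{kl}R_{kl}(VAV^\top)_{kl}=e^\top Pe$. So the new point is normalized. The term $e^\top VAV^\top e$ in (2) equals $e^\top Pe$ at both points, and it remains to compare the values of $L$.

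Suppose first that all $x_r^+$ are positive. By (6), so are all $x_r$ and $\partial_rL(x)$, and Lemma 1 applies. A convex function lies above its tangent plane, and $\partial L/\partial u_r=-x_r^2\,\partial_rL$. Therefore, by (6),

$$L(x^+)-L(x)\;\geqslant\;\sum_rx_r^2\,\partial_rL(x)\Big(\frac1{x_r}-\frac1{x_r^+}\Big)\;=\;\sum_Bc_B\sum_{r\in B}(x_r^+-x_r)\;=\;0, \tag{7}$$

and the inequality is strict unless $x^+=x$.

Now allow zeros. The number $x_r\partial_rL(x)$ is a combination, with positive weights, of the values at $x$ of those monomials in $L$ that contain $x_r$. If $x_r^+=0$, all these monomials thus vanish at $x$. Fixing every such variable at $0$ therefore changes neither $L(x)$, nor $L(x^+)$, nor any $x_s\partial_sL(x)$. Apply the tangent inequality in the remaining variables. The inner sum in (7) becomes $\sum_{r\in B:\,x_r^+=0}x_r\geqslant0$, so again $L(x^+)\geqslant L(x)$. Equality requires that the remaining variables are unchanged and that the removed ones were already zero, that is, $x^+=x$. □

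The degree of the polynomials plays no role in Lemma 1. This is why the double occurrence of $V$ needs no special treatment. The price of omitting the logarithmic terms in (1) is that (7) gives no estimate of the size of the decrease. The theorem of [8] asserts none.

The case of equality also yields [8, Theorem 4]. As in that theorem, we call $(A,V)$ *stationary* if $A_{ij}\,\partial F/\partial A_{ij}=0$ and $V_{ki}\,\partial F/\partial V_{ki}=0$ for all indices. No sign condition is imposed on the derivatives at zero elements.

**Theorem 3.** *Let $(A,V)$ be normalized, with finite divergence. Apply (4), and then apply (5) at the resulting point. The following are equivalent:*

1. *the divergence is unchanged;*
2. *the point is unchanged;*
3. *$(A,V)$ is stationary.*

**Proof.** The first two statements are equivalent by Theorem 2. Put $b_i=\sum_j(A_{ij}+A_{ji})$. Differentiating (2) and using $e^\top V=e^\top$ gives, at $(A,V)$,

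$$A_{ij}\frac{\partial F}{\partial A_{ij}}=A_{ij}-A_{ij}^+,\qquad V_{ki}\frac{\partial F}{\partial V_{ki}}=b_iV_{ki}-c_iV_{ki}^+. \tag{8}$$

So each of the last two statements implies $A^+=A$, which we may now assume. By (3)–(5), $c_i=\sum_j(A_{ij}^++A_{ji}^+)=b_i$. The second expression in (8) is then $c_i(V_{ki}-V_{ki}^+)$. Since columns with $c_i=0$ are unchanged, it vanishes for all $k,i$ exactly when $V^+=V$. □

## 4. Symmetric nonnegative matrix factorization

For symmetric $P$, an approximation $P\simeq WW^\top$ is sought in [8] in the form $W=V\Delta^{1/2}$, with $\Delta$ nonnegative and diagonal. The formulas (14) and (15) given there are our (4) and (5) with $A=\Delta$. Hence Theorems 6 and 7 of [8] need no separate argument.

**Corollary 1.** *Let $(\Delta,V)$ be normalized, with $\Delta$ diagonal and finite divergence. The updates keep $\Delta$ diagonal and do not increase $D(P\|V\Delta V^\top)$. An update of $\Delta$ followed by an update of $V$ leaves the divergence, or equivalently the point, unchanged if and only if $\Delta_{ii}\,\partial F/\partial\Delta_{ii}=0$ and $V_{ki}\,\partial F/\partial V_{ki}=0$ for all $k,i$.*

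**Proof.** Formula (4) retains zeros, and the stationarity condition holds trivially at a zero element. Apply Theorems 2 and 3. □

## 5. Application to the Baum–Eagon inequality

The comparison of $L(x^+)$ with $L(x)$ in the proof of Theorem 2 uses only (6) and the form of $L$ as a positive combination of logarithms of polynomials with nonnegative coefficients. It therefore proves Theorem 1 as well, without homogeneity. Indeed, $c_B>0$ implies $Z(x)>0$, and $L=\log Z$ satisfies (6) with $c_B/Z(x)$ in place of $c_B$.

## 6. Conclusion

At normalized points with finite divergence, the monotonicity of the updates for $P\simeq VAV^\top$ comes down to the single line (7). Its inequality is convexity in the reciprocals, and its final equality is the conservation of the normalization. The same argument gives strict decrease over an update of $A$ and $V$ from any nonstationary point, and covers the symmetric factorization.
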